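# The Price of Momentum in Stochastic Adam: Nearly Tight Worst Case Floors from a Scalar Control Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound from above and below the worst case gradient level at which stochastic Adam settles on $L$ smooth nonconvex losses. The noise is unbiased with variance at most $\sigma^2$ per coordinate, and stationarity is measured by the mean absolute partial derivative. We assume constant hyperparameters with $\beta_2\ge\max\{\beta_1,1/2\}$, a small stabilizer $\epsilon$, and no bias correction or weight decay. For every step size $h$ and noise level $\sigma>0$, the two bounds agree up to a universal constant times $\log^{1/4}\frac1{1-\beta_2}$. For small $h$ the floor has order

$$\frac{\sqrt{Lh\sigma}}{(1-\beta_1)^{1/4}}+\sigma(1-\beta_2)^{1/4},$$

and the logarithmic gap affects only the second term. If momentum is applied after normalization, the exponent $1/4$ in the first term becomes $1/2$. The lower bounds rest on a reduction, valid for every coordinatewise optimizer, from high dimensional stochastic problems to a scalar control problem. The hard instances have dimension growing with the horizon and noise that is correlated across coordinates.

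## 1 Introduction

With a constant step size and noisy gradients, an optimizer generally reaches only a neighborhood of stationarity. Wang, Patil and Dixon [1] study this neighborhood by treating the optimizer as a feedback system, and they prove an ultimate bound by a Lyapunov argument. Their theorem requires the target direction to align with the true gradient at every step. Adam [2], one of their motivating examples, does not meet this requirement, since both noise and momentum can point uphill.

Direct analyses of Adam avoid the alignment assumption, but their bounds deteriorate as $\beta_1\to1$. Among results that allow a negligible stabilizer, the best dependence we know is a factor $(1-\beta_1)^{-1}$ in the squared gradient norm, proved for bounded stochastic gradients [3]. For SGD with momentum, such factors disappear at small step sizes [4]. To our knowledge, it has been open whether the same happens for Adam.

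This paper addresses the question: *How large is the worst case stochastic floor of an adaptive optimizer, and how much of it is caused by momentum?* We make three contributions.

**(i) Scalar Reduction.** For any coordinatewise optimizer, we give inequalities on a single random coordinate that every stochastic run satisfies. Conversely, every finite scalar process that satisfies them strictly is reproduced, to any accuracy, by a smooth loss and an unbiased oracle (Theorem 4.1).

**(ii) The Floor of Adam.** Under the restrictions stated in the abstract, we prove nearly matching bounds in all parameters, with no bounded gradient assumption (Theorem 4.2). For small steps, momentum multiplies the term $\sqrt{Lh\sigma}$ by exactly the order $(1-\beta_1)^{-1/4}$. The result of [3] corresponds to the exponent $1/2$.

**(iii) The Position of Momentum.** The lifted update of [1] averages the direction after it has been normalized. For the RMSProp direction, we show that this order raises the sharp exponent from $1/4$ to $1/2$.

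## 2 Related Work

Convergence of Adam under bounded variance is proved in [5]. Bounds in the $\ell_1$ norm for RMSProp and its momentum extension appear in [6]. General oracle lower bounds [7] apply to all algorithms at once, so they do not identify the effect of a hyperparameter.

We use three known ideas about Adam. The first is the logarithmic bound on normalized gradients, as in [3]. The second is the kinetic energy $m^2/\sqrt s$ from continuous time analyses [8, 9]. The third is the observation of [10] that rare large gradients can make Adam move uphill.

Our reduction builds on performance estimation and smooth interpolation [11, 12, 13], whose stochastic versions [14, 15] concern methods that are linear in the gradients. For deterministic linear systems, interpolation yields cycling counterexamples [16], and passing to higher dimension makes multiplier tests exact [17]. Here the optimizer is nonlinear, and one loss must be consistent with every realization of the noise.

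## 3 Setup and Problem Formulation

### 3.1 The Problem Class

A *problem* consists of a function $f:\mathbb R^n\to\mathbb R$ with $L$ Lipschitz gradient and $f^\star=\inf f>-\infty$, a starting point $\theta_0$, and an oracle. Let $\mathcal F_k$ be the information available before oracle call $k$. Write $\mathbb E_k$ and $\operatorname{Var}_k$ for conditional mean and variance. With $g_k=\nabla f(\theta_k)$, the oracle returns

$$\hat g_k=g_k+e_k,\qquad \mathbb E_ke_k=0,\qquad \mathbb E_k(e_k^i)^2\le\sigma^2\quad(1\le i\le n),$$

where $\sigma>0$.

### 3.2 The Closed Loop Dynamics

All operations are coordinatewise, and all averages start from zero. Define

$$s_k=\beta_2s_{k-1}+(1-\beta_2)\hat g_k^2,\qquad r_k=\sqrt{s_k}+\epsilon,\qquad(\mathcal Mx)_k=\beta_1(\mathcal Mx)_{k-1}+(1-\beta_1)x_k .$$

We study $\theta_{k+1}=\theta_k-hu_k$ for two choices of $u$:

$$\textbf{Adam: }\ u=(\mathcal M\hat g)/r,\qquad\qquad\textbf{Lifted RMSProp: }\ u=\mathcal M(\hat g/r).$$

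The second is Algorithm 1 of [1] in Euclidean space, with direction $\hat g/r$ and lifting parameter $1-\beta_1$. It is also LaProp [18] without bias correction. Throughout,

$$0\le\beta_1\le\beta_2<1,\qquad\beta_2\ge\tfrac12,\qquad\epsilon>0,\qquad\tau_j=\frac1{1-\beta_j},\qquad\ell=Lh .$$

The *floor* of an optimizer is

$$\mathcal E=\sup_{\Delta>0}\ \limsup_{N\to\infty}\ \sup\ \frac1{nN}\sum_{k<N}\mathbb E\|g_k\|_1 .$$

The inner supremum is over all dimensions and all problems with $f(\theta_0)-f^\star\le n\Delta$. The letters $c,C$ and the relations $\lesssim,\gtrsim,\asymp$ refer to positive universal constants.

## 4 The Scalar Control Framework

### 4.1 Reduction to One Coordinate

An optimizer is *coordinatewise* if $\theta_k^i-\theta_0^i$ is a function of $\hat g_0^i,\dots,\hat g_{k-1}^i$ that does not depend on $i$. No continuity is required.

A *scenario* consists of a filtration $(\mathcal F_k)$ and real random variables $\hat g_k$, measurable for $\mathcal F_{k+1}$, with $\operatorname{Var}_k\hat g_k\le\sigma^2$. It defines $g_k=\mathbb E_k\hat g_k$, and it defines scalar iterates $\theta_k$ by feeding $\hat g_k$ to one coordinate of the optimizer, started at zero. Thus the gradient is a control input that may react to past noise.

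For $t\le\min\{k,l\}$, let primes denote a copy of the scenario that is conditionally independent given $\mathcal F_t$. Set

$$Q_t(k,l)=\mathbb E\Big[\tfrac12(g_k+g_l')(\theta_l'-\theta_k)+\tfrac L4(\theta_l'-\theta_k)^2-\tfrac1{4L}(g_l'-g_k)^2\Big].$$

The scenario is *admissible* with levels $\phi_0,\dots,\phi_{N-1}$ if

$$\phi_l-\phi_k\le Q_t(k,l)\qquad\text{for all }k,l<N\text{ and }0\le t\le\min\{k,l\}.\tag{1}$$

It is *strictly admissible* if the variance bounds are strict and (1) is strict except when $t=k=l$.

**Theorem 4.1.** *Consider any coordinatewise optimizer.*

**Necessity.** *In every run with square integrable iterates, a uniformly chosen coordinate is an admissible scenario with levels $\phi_k=\mathbb Ef(\theta_k)/n$.*

**Realization.** *Let a scenario be strictly admissible with $\mathcal F_N$ finite, and let $\gamma>0$. There is a problem such that, on every sample path and for every $k<N$,*

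$$f(\theta_k)=n\phi_k,\qquad\Big|\tfrac1n\|\nabla f(\theta_k)\|_1-\mathbb E|g_k|\Big|\le\gamma,\qquad\frac{f^\star}n\ge\min_{j<N}\Big(\phi_j-\frac{\mathbb Eg_j^2}{2L}\Big)-\gamma .$$

*The expectations refer to the scenario. The oracle depends only on the current point and on an independent uniform draw from a finite set.*

The proof is in Appendix A.

### 4.2 Nearly Matching Ultimate Bounds

Define

$$\Gamma(A)=\max\Big\{A,\ (\sigma A)^{1/2},\ (\tau_1^2\ell^2A)^{1/3},\ (\tau_1^2\ell^2\sigma A)^{1/4}\Big\},$$

$$\Pi=\begin{cases}\ell+\min\{\ell\sqrt{\tau_1},\ \sigma/\tau_1\}&\text{for Adam},\\ \ell\tau_1&\text{for lifted RMSProp}.\end{cases}$$

For $a\ge0$, put

$$A^+=a+\Pi+\frac{\sigma}{\sqrt{\tau_2}},\qquad A^-=a+\Pi+\frac{\sigma}{\sqrt{\tau_2\log\tau_2}} .$$

**Theorem 4.2.** *There are universal constants $c_0,c,C>0$ such that the following hold for both optimizers of Section 3.2 and every $a\ge0$.*

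**Upper Bound.** *Let $\epsilon\le\ell$. For every problem and every $N$ satisfying $f(\theta_0)-f^\star\le nahN$ and*

$$N\ge\tau_2\log\Big(3+\frac{\sigma+\|g_0\|_2/\sqrt n+2\ell N\sqrt{\tau_2}}{\epsilon}\Big),\tag{2}$$

*we have*

$$\frac1{nN}\sum_{k<N}\mathbb E\|g_k\|_1\le C\,\Gamma(A^+).$$

**Lower Bound.** *Let $\epsilon\le c_0\ell/\tau_1$. There are $B$ and $k_1$, depending on the parameters but not on $N$, such that for every $N$ some problem satisfies $f(\theta_0)-f^\star\le n(ahN+B)$ and, on every sample path,*

$$\frac1n\|g_k\|_1\ge c\,\Gamma(A^-)\qquad(k_1\le k<N).$$

Appendices B and C prove the two parts. Since $A^+\lesssim A^-\sqrt{\log\tau_2}$ and $A^+\le A^-+\sqrt{\sigma A^+}$, the bounds differ by at most a factor $C(\log\tau_2)^{1/4}$.

The formula expresses an energy balance. Keeping gradients at level $\Gamma(A)$ uses up loss at a rate of order $hA$ per coordinate and step. The initial gap supplies the rate $ha$. The other terms of $A^\pm$ measure how fast the optimizer can be made to regain loss.

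The term $\ell\sqrt{\tau_1}$ comes from a mechanism resembling a thermal ratchet. Momentum gives a noisy coordinate a random velocity of order $h/\sqrt{\tau_1}$ that persists for $\tau_1$ steps. Normalization lets coordinates with tiny gradients move at speed of order $h$. During those $\tau_1$ steps they travel far enough for a smooth loss to raise a slope of order $\ell\tau_1$ in front of the noisy coordinate. That coordinate then coasts uphill.

## 5 Consequences for Optimizer Design

**Corollary 5.1.** *Let $\epsilon\le c_0\ell/\tau_1$, where we take $c_0\le1$.*

**Small Steps.** *If $\ell\tau_1^{3/2}\le\sigma$, then*

$$\tau_1^{q}\sqrt{\ell\sigma}+\frac{\sigma}{(\tau_2\log\tau_2)^{1/4}}\ \lesssim\ \mathcal E\ \lesssim\ \tau_1^{q}\sqrt{\ell\sigma}+\frac{\sigma}{\tau_2^{1/4}},$$

*with $q=1/4$ for Adam and $q=1/2$ for lifted RMSProp.*

**Long Second Moment Memory.** *If $\tau_2\ge(\sigma/\ell)^2$, then $\mathcal E$ has the following order, with no logarithmic gap.*

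| Noise level | Adam | Lifted RMSProp |
|---|---|---|
| $\sigma\ge\ell\tau_1$ | $\tau_1^{1/4}(\ell\sigma)^{1/2}$ | $\tau_1^{1/2}(\ell\sigma)^{1/2}$ |
| $\ell\tau_1^{2/3}\le\sigma\le\ell\tau_1$ | $\tau_1^{1/2}\ell^{3/4}\sigma^{1/4}$ | $\tau_1\ell$ |
| $\sigma\le\ell\tau_1^{2/3}$ | $\tau_1^{2/3}\ell$ | $\tau_1\ell$ |

*Proof.* For fixed $\Delta$ we have $\|g_0\|_2^2\le2Ln\Delta$. Hence (2) holds for all large $N$, uniformly over problems, and $a=\Delta/(hN)\to0$. Theorem 4.2 gives $\Gamma(A^-)\lesssim\mathcal E\lesssim\Gamma(A^+)$ with $a=0$.

In the first case $A^\pm\lesssim\sigma$ and $\sigma A^\pm\ge\tau_1^2\ell^2$, so $\Gamma(A^\pm)\asymp\sqrt{\sigma A^\pm}$. In the second case $A^\pm\asymp\Pi$, and the table lists the largest term of $\Gamma(\Pi)$. ∎

Consequently, no Lyapunov function can remove the dependence of Adam's floor on $\beta_1$ over this problem class. In every row of the table, averaging before normalization is better than averaging after it by a power of $\tau_1$.

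## 6 Limitation and Future Directions

We do not close the logarithmic gap in $\tau_2$. The lower bounds concern long runs at fixed hyperparameters, and they use very large dimension and correlated coordinate noise. Smaller floors may hold in fixed dimension, under independent noise, or with a large stabilizer. Theorem 4.2 does not cover schedules, bias correction, weight decay, global normalization or curved parameter spaces. Theorem 4.1 also applies to coordinatewise sign methods, whose floors we have not computed.

## 7 Conclusion

Worst case stochastic runs of a coordinatewise optimizer can be constructed from a scalar control problem. For Adam with constant hyperparameters and a small stabilizer, these constructions match a dissipation argument up to one logarithmic factor. They show that momentum has an unavoidable worst case cost, and that its exponent depends on whether momentum precedes or follows normalization.

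## A Proof of Theorem 4.1

We use the following published result. The equivalence is from [12] and the bound on $f^\star$ is from [13].

**Smooth interpolation.** *Finitely many triples $(\theta_v,g_v,f_v)$ are points, gradients and values of a function with $L$ Lipschitz gradient if and only if, for all $v,w$,*

$$f_w-f_v\le\tfrac12(g_v+g_w)^\top(\theta_w-\theta_v)+\tfrac L4\|\theta_w-\theta_v\|_2^2-\tfrac1{4L}\|g_w-g_v\|_2^2.\tag{3}$$

*The function can be chosen with $f^\star\ge\min_v\big(f_v-\|g_v\|_2^2/(2L)\big)$.*

**Necessity.** Take two runs that share their first $t$ oracle calls and then continue independently. Apply (3) to iterate $k$ of the first and iterate $l$ of the second. Take expectations and divide by $n$. This is (1) for a uniform coordinate whose index is included in $\mathcal F_0$.

**Realization.** Perturb the initial and transition probabilities of the finite scenario to positive rationals. Keep the values of $\hat g_k$, and hence of $\theta_k$, unchanged. The conditional means $g_k$ vary continuously, so a small perturbation preserves all strict inequalities and changes the quantities in the statement by less than $\gamma$.

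Let $K$ be a multiple of all the denominators. The scenario can then be generated by independent uniform symbols $\omega_{-1},\omega_0,\dots,\omega_{N-1}\in[K]$, where $\omega_{-1},\dots,\omega_{k-1}$ determine the atom of $\mathcal F_k$.

Consider the tree of words $w=w_0\cdots w_{k-1}$ over $[K]$ with $k\le N$. A *coordinate* is a choice of $\omega_{-1}$ together with a permutation $\pi_v$ of $[K]$ for every word $v$ of length less than $N$. Let $n$ be the number of such choices. At the word $w$, a coordinate reads the symbols

$$\omega_j=\pi_{w_0\cdots w_{j-1}}(w_j),\qquad 0\le j<k.$$

Evaluating the scenario on these symbols defines vectors $\theta_w,g_w\in\mathbb R^n$ for $k<N$, and a vector $\hat g_{wb}$ for each child $wb$. Put $f_w=n\phi_k$.

Fix distinct words $v,w$ of lengths $k,l<N$ whose longest common prefix has length $t$. Choose a coordinate uniformly. The two symbol sequences agree before position $t$ and are independent after it. If both words extend past the common prefix, their symbols at position $t$ form a uniform pair of distinct elements.

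The joint law is therefore within total variation distance $1/K$ of the law defining $Q_t(k,l)$. The integrand is bounded independently of $K$. Hence the right side of (3) equals $n\big(Q_t(k,l)+o(1)\big)$ as $K\to\infty$, uniformly in $v,w$. For large $K$, every inequality (3) between distinct words is strict. Adding the inequalities for $(v,w)$ and $(w,v)$ shows that $\theta_v\ne\theta_w$.

Let $f$ be the interpolating function. At $\theta_w$, the oracle draws $b\in[K]$ uniformly and returns $\hat g_{wb}$. Elsewhere it returns the exact gradient. For each fixed coordinate, $\pi_w(b)$ is uniform, so the oracle is unbiased with coordinate variance at most $\sigma^2$.

By induction, the optimizer follows a branch of the tree. At each word of length $k$, the empirical distribution of the entries of $g_w$ is the law of $g_k$ in the perturbed scenario. All three conclusions follow. ∎

## B Proof of the Upper Bound in Theorem 4.2

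### B.1 Notation and Basic Estimates

Replace $f(\theta)$ by $f(h\theta)/(Lh^2)$. This makes $L=h=1$ and divides the gradients, $\sigma$, $\epsilon$, $a$ and $\Gamma$ by $\ell$. We use these units here and in Appendix C, and write $\beta=\beta_1$ and $\tau=\tau_1$.

For an array $x=(x_k^i)$, define

$$\langle x\rangle=\frac1{nN}\sum_i\sum_{k<N}\mathbb Ex_k^i,\qquad\|x\|=\langle x^2\rangle^{1/2}.$$

We suppress the coordinate index. Sequences vanish at negative times, except that $r_{-1}=\epsilon$. Let $\Delta g_k=g_k-g_{k-1}$ for $k\ge1$, and $\Delta g_k=0$ otherwise. Put

$$d_k=\frac{\hat g_k}{r_k},\qquad\rho_k=\frac{r_{k-1}}{r_k}-1,\qquad b_k=\beta(1+\rho_k).$$

Since $r_k\ge\sqrt{\beta_2}\,r_{k-1}$ and $\beta_2\ge\max\{\beta,1/2\}$, we have $-1<\rho_k\le1/\tau_2$ and $0\le b_k\le\sqrt\beta$.

Define $y=\mathcal Px$ by

$$y_k=b_ky_{k-1}+x_k/\tau.$$

Equivalently, $ry=\mathcal M(rx)$. Adam has $u=\mathcal Pd$, and lifted RMSProp has $u=\mathcal Md$. From $|y_k|\le\tau^{-1}\sum_j\beta^{j/2}|x_{k-j}|$ we obtain

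$$\|\mathcal Px\|\le2\|x\|,\qquad\langle|\mathcal Px|\rangle\le2\langle|x|\rangle.$$

The same bounds hold for $\mathcal M$ with constant one.

Let $\lambda_k=\log\big(r_k/(\sqrt{\beta_2}\,r_{k-1})\big)\ge0$. Expanding the squares gives $r_k^2-\beta_2r_{k-1}^2\ge\hat g_k^2/\tau_2$. Therefore, on every path,

$$d_k^2\le2\tau_2\lambda_k,\qquad|\rho_k|\le\lambda_k+\frac1{\tau_2},\qquad\sum_{k<N}\lambda_k\le\frac N{\tau_2}+\log\frac{r_{N-1}}\epsilon.\tag{4}$$

Also $|d_k|\le\sqrt{\tau_2}$, so $|u_k|\le2\sqrt{\tau_2}$ and $\|g_k\|_2\le\|g_0\|_2+2N\sqrt{n\tau_2}$ for $k\le N$. Jensen's inequality and (2) then give $\langle\lambda\rangle\le2/\tau_2$. Combining this with smoothness and the descent lemma yields

$$\|d\|\le2,\qquad\|u\|\le4,\qquad\langle|\rho|\rangle\le\frac3{\tau_2},\qquad\|\Delta g\|\le4,\qquad\langle gu\rangle\le a+8.\tag{5}$$

Condition (2) also gives $N\ge\tau_2$.

### B.2 Three Lemmas

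**Lemma B.1 (Dissipation).** *Let $x$ be bounded, $y=\mathcal Px$ and $\mu=ry$. Then $\langle rxy\rangle\ge\frac12\langle\mu^2/r\rangle$.*

*Proof.* Put $V_k=\mu_k^2/r_k$. Since $r_kx_k=\mu_k+(\tau-1)(\mu_k-\mu_{k-1})$,

$$r_kx_ky_k=V_k+\frac{\tau-1}2\Big[V_k-V_{k-1}-\rho_kV_{k-1}+\frac{(\mu_k-\mu_{k-1})^2}{r_k}\Big].\tag{6}$$

Sum over $k$ and use $(\tau-1)\rho_k\le1$. ∎

The coefficients of $\mathcal P$ depend on the noise. The next lemma shows that $\mathcal P$ nevertheless averages noise well, and that its bias does not grow with $\tau$.

**Lemma B.2 (Noise averaging).** *Let $x_k$ be square integrable and $\mathcal F_{k+1}$ measurable, with $\mathbb E_kx_k=0$. Then*

$$\|\mathcal Px\|\lesssim\|x\|/\sqrt\tau,\qquad|\langle\mathcal Px\rangle|\lesssim\|x\|/\sqrt{\tau_2}.$$

*Proof.* Let $y=\mathcal Px$ and $w_k=1-b_k^2\in[1/\tau,1]$. We have $\beta|\rho_k|\le w_k$. For $\rho_k\ge0$ this follows from $\rho_k\le1/\tau$. For $\rho_k<0$ it follows from $\beta|\rho_k|=\beta-b_k\le1-b_k^2$.

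Now

$$y_k^2-y_{k-1}^2=-w_ky_{k-1}^2+\frac{2\beta}\tau y_{k-1}x_k+\frac{2\beta\rho_k}\tau y_{k-1}x_k+\frac{x_k^2}{\tau^2}.$$

The second term on the right has mean zero. The third is at most $\frac12w_ky_{k-1}^2+2x_k^2/\tau^2$. With $Y^2=\frac1n\sum_i\mathbb E(y_{N-1}^i)^2$, summation gives

$$\frac{Y^2}N+\frac12\langle w_ky_{k-1}^2\rangle\le\frac{3\|x\|^2}{\tau^2}.$$

The first claim follows because $w_k\ge1/\tau$. Summing the recursion for $y$ and applying Cauchy–Schwarz gives

$$|\langle y\rangle|\le\tau\langle\beta|\rho_ky_{k-1}|\rangle+\frac{\tau Y}N\le\tau\langle|\rho|\rangle^{1/2}\langle w_ky_{k-1}^2\rangle^{1/2}+\frac{\tau Y}N\lesssim\frac{\|x\|}{\sqrt{\tau_2}}+\frac{\|x\|}{\sqrt N}.$$

Since $N\ge\tau_2$, the second claim follows. ∎

**Lemma B.3 (Normalization).** *Let $\bar d_k=\mathbb E_kd_k$ and $\xi=d-\bar d$. Then*

$$\|g-r\bar d\|\le2\sigma/\sqrt{\tau_2},\qquad\|g\xi\|\le8\sigma.$$

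*Proof.* Condition on $\mathcal F_k$. As a function of $\hat g_k$, the variable $r_k$ is $\tau_2^{-1/2}$ Lipschitz, so $\operatorname{Var}_kr_k\le\sigma^2/\tau_2$. Since $g_k=\mathbb E_k[r_kd_k]$,

$$g_k-r_k\bar d_k=\operatorname{Cov}_k(r_k,d_k)-(r_k-\mathbb E_kr_k)\bar d_k .$$

Its conditional second moment is at most $\operatorname{Var}_k(r_k)\,\mathbb E_kd_k^2$. Together with (5), this proves the first claim.

For the second, it suffices to prove $g_k^2\operatorname{Var}_kd_k\le16\sigma^2\mathbb E_kd_k^2$. This is immediate if $|g_k|\le4\sigma$. By symmetry, assume $g=g_k>4\sigma$.

Write $d_k=\psi(\hat g_k)$. The function $\psi$ is odd and increasing, and $\psi(x)/x$ decreases on $(0,\infty)$. Treating $x\ge0$ and $x<0$ separately gives

$$|\psi(x)-\psi(g)|\le2|x-g|\,\psi(g)/g.$$

The conditional $L^2$ distance from $d_k$ to $\psi(g)$ is therefore at most $2\sigma\psi(g)/g\le\psi(g)/2$. Hence $\psi(g)^2\le4\mathbb E_kd_k^2$ and $g^2\operatorname{Var}_kd_k\le4\sigma^2\psi(g)^2$, as required. ∎

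### B.3 The Energy Estimate for Adam

Write $A=A^+$. We claim that some array $\mu$ satisfies

$$\langle\mu^2/r\rangle\lesssim A,\qquad\|\mathcal Mg-\mu\|\lesssim\sqrt{\sigma A}.\tag{7}$$

**Case $\sigma/\tau\le\sqrt\tau$.** Take $\mu=\mathcal M\hat g$. Orthogonality of the noise gives $\|\mathcal Mg-\mu\|\le\sigma/\sqrt\tau\le\sqrt{\sigma A}$.

We have $u_k=\beta u_{k-1}+\beta\rho_ku_{k-1}+d_k/\tau$, and $u_{k-1}$ is $\mathcal F_k$ measurable. Using $\rho^2\le|\rho|$ and (5),

$$\langle eu\rangle\le\|e_ku_{k-1}\|\,\|\rho\|+\frac{\|e\|\,\|d\|}\tau\lesssim\frac\sigma{\sqrt{\tau_2}}+\frac\sigma\tau .$$

Lemma B.1 with $x=d$ now gives $\frac12\langle\mu^2/r\rangle\le\langle gu\rangle+\langle eu\rangle\lesssim A$.

**Case $\sigma/\tau>\sqrt\tau$.** Take $\mu=\mathcal M(r\bar d)$. Lemma B.3 gives the second part of (7).

Write $u=\mathcal P\bar d+\nu$ with $\nu=\mathcal P\xi$. Multiplying the recursion for $\nu$ by $g_k$ yields

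$$g\nu=\mathcal P(g\xi)+\tau\,\mathcal Pz,\qquad z_k=b_k\,\Delta g_k\,\nu_{k-1}.$$

Both $\xi$ and $g\xi$ satisfy the hypothesis of Lemma B.2. Therefore

$$|\langle g\nu\rangle|\lesssim\frac{\|g\xi\|}{\sqrt{\tau_2}}+\tau\|\Delta g\|\,\|\nu\|\lesssim\frac\sigma{\sqrt{\tau_2}}+\sqrt\tau .$$

Lemma B.1 with $x=\bar d$, followed by Lemma B.3, gives

$$\tfrac12\langle\mu^2/r\rangle\le\langle gu\rangle-\langle g\nu\rangle-\langle(g-r\bar d)\,\mathcal P\bar d\rangle\lesssim A.$$

This proves (7).

### B.4 From Energy to Gradients

Define

$$[x]_k=\Big(\frac1{\tau_2}\sum_{j\ge0}\beta_2^jx_{k-j}^2\Big)^{1/2},\qquad\mathcal N(x)=\langle|x|\rangle+\langle[x]\rangle.$$

The seminorm $\mathcal N$ is monotone in $|x|$, does not increase under time delay, and satisfies $\mathcal N(x)\le2\|x\|$. Put $H=\mathcal N(g)<\infty$. Since $r=[\hat g]+\epsilon$, we have $\langle r\rangle\le1+\sigma+H$.

The inequality $r_{k-j}\le\beta_2^{-j/2}r_k$ implies

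$$[\mu]_k^2\le\frac{r_k}{\tau_2}\sum_{j=0}^k\beta_2^{j/2}\frac{\mu_{k-j}^2}{r_{k-j}}.$$

By Cauchy–Schwarz,

$$\mathcal N(\mu)\le3\langle r\rangle^{1/2}\langle\mu^2/r\rangle^{1/2}.\tag{8}$$

Let $m=\mathcal Mg$ and $X=\sqrt{A(1+\sigma+H)}\ge1$. Then (7) and (8) give $\mathcal N(m)\lesssim X$.

Average the identity $g_k=m_k+(\tau-1)(m_k-m_{k-1})$ over $J$ consecutive steps, and compare $g_k$ with that average. For $k<J$, compare $g_k$ with $g_0$ instead. In both cases,

$$|g_k|\le\frac1J\sum_{t=0}^{J-1}|m_{k-t}|+\frac\tau J\big(|m_k|+|m_{k-J}|\big)+\sum_{t=0}^{J-1}|\Delta g_{k-t}|+|g_0|\mathbf 1_{k<J}.$$

Apply $\mathcal N$, and use (5) and $\|g_0\|_2^2\le2naN$. This gives

$$H\lesssim(1+\tau/J)X+J+\sqrt{Ja}.$$

With $J=\lceil\sqrt{\tau X}\rceil$, we obtain $H\lesssim A+X+\sqrt{\tau X}$. If $H\le1$, then $H\le\Gamma(A)$. Otherwise $X^2\lesssim A\max\{\sigma,H\}$, so

$$H\lesssim\max\big\{A,\ \sqrt{A\sigma},\ \sqrt{AH},\ (\tau^2A\sigma)^{1/4},\ (\tau^2AH)^{1/4}\big\}.$$

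Each alternative implies $H\lesssim\Gamma(A)$. Since $\langle|g|\rangle\le H$, this proves the upper bound for Adam.

### B.5 Lifted RMSProp

Here $d_k=u_k+(\tau-1)(u_k-u_{k-1})$. Summation by parts gives

$$\sum_{k<N}g_k^\top d_k=\sum_{k<N}g_k^\top u_k-(\tau-1)\sum_{k<N}(g_{k+1}-g_k)^\top u_k+(\tau-1)g_N^\top u_{N-1}.$$

By smoothness, the first term is at most $f(\theta_0)-f^\star-\frac12\|g_N\|_2^2+\frac12\sum_k\|u_k\|_2^2$, and the second is at most $\tau\sum_k\|u_k\|_2^2$. Since $\|u_{N-1}\|_2^2\le\tau^{-1}\sum_k\|d_k\|_2^2$, the third is at most $\frac12\|g_N\|_2^2+\frac\tau2\sum_k\|d_k\|_2^2$.

Thus $\langle g\bar d\rangle=\langle gd\rangle\lesssim a+\tau$. For $\mu=r\bar d$, Lemma B.3 gives

$$\langle\mu^2/r\rangle=\langle g\bar d\rangle-\langle(g-\mu)\bar d\rangle\lesssim A^+,\qquad\|g-\mu\|\lesssim\sqrt{\sigma A^+}.$$

By (8), $H\lesssim\sqrt{A^+(1+\sigma+H)}$. Hence $H\lesssim\Gamma(A^+)$. ∎

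## C Proof of the Lower Bound in Theorem 4.2

### C.1 From Scenarios to Hard Problems

Let $\delta>0$ be a small universal constant, fixed in Lemma C.1. Call an infinite scenario *regular* if each $\mathcal F_k$ is finite, the $\hat g_k$ are uniformly bounded, $\operatorname{Var}_k\hat g_k<\sigma^2$, $\limsup_k\mathbb Eu_k^2\le16$, and

$$\mathbb E\operatorname{Var}_tg_k\le\delta^2\,\mathbb E\operatorname{Var}_t\theta_k\qquad(0\le t\le k).\tag{9}$$

Define its gradient level, work and variation by

$$G=\liminf_k\mathbb E|g_k|,\qquad W=\limsup_k\mathbb E[g_ku_k],\qquad Z=\limsup_k\mathbb E(g_{k+1}-g_k)^2.$$

A finite mixture of regular scenarios, with the choice included in $\mathcal F_0$, is regular.

Condition (9) is automatic if every $g_k$ is $\mathcal F_0$ measurable. The condition on $u$ is automatic if $|\hat g_k|$ is constant, since then $\limsup_k|u_k|\le1$. It also holds if $(\hat g_k)$ is bounded and stationary. In that case $\mathbb Eu_k^2$ converges, because the initial state is forgotten geometrically and $\epsilon>0$. The pathwise estimates (4) bound the limit by $16$.

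**Lemma C.1.** *Let $\epsilon\le\delta$. Suppose a regular scenario has $Z\le\delta^2$, $W\le a+\delta$ and $G>0$. Then the lower bound of Theorem 4.2 holds with $G/4$ in place of $c\,\Gamma(A^-)$.*

*Proof.* In this proof, $\|\cdot\|$ is the $L^2$ norm of a random variable.

Let $k_0=\lceil2\tau\rceil$. Delay the scenario by a time that is uniform on $\{k_0,\dots,k_0+S-1\}$ and included in $\mathcal F_0$, and feed zeros before that time. Each expectation becomes an average of $S$ consecutive terms of a bounded sequence. For large $S$ we therefore have, at every time,

$$\|u_k\|\le5,\qquad\|g_{k+1}-g_k\|\le2\delta.$$

Condition (9) and the bounds on $W$ and $G$ persist.

Mix three scenarios with equal weights: the delayed one, a *clock* with $\hat g_k\equiv\epsilon$, and independent fair signs $\hat g_k=\pm\sigma/2$. For the mixture, set

$$\phi_0=0,\qquad\phi_{k+1}=\phi_k-\mathbb E[g_ku_k]+\delta\mathbf 1_{k\ge k_0}.$$

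Fix $t\le k\le l$, not all equal, and put $j=l-k$. For any scenario define

$$D=\Big|\sum_{i=k}^{l-1}\mathbb E[g_iu_i]+\tfrac12\mathbb E\big[(g_k+g_l')(\theta_l'-\theta_k)\big]\Big|+\tfrac14\|g_l'-g_k\|^2 .$$

Inequality (1) is strict for both $(k,l)$ and $(l,k)$ provided the mixture satisfies

$$D+\delta j\,\mathbf 1_{l\ge k_0}<\tfrac14\|\theta_l'-\theta_k\|^2.\tag{10}$$

The clock and the fair signs have constant $g$, so each has $D=0$. For the delayed scenario, write

$$x=\theta_k'-\theta_k,\quad y=\theta_l'-\theta_k',\quad\alpha=g_k'-g_k,\quad\alpha'=g_l'-g_k'.$$

Then $\|y\|\le5j$ and $\|\alpha'\|\le2\delta j$, and (9) gives $\|\alpha\|\le\delta\|x\|$. We have the identity

$$(g_k+g_l')(x+y)=(g_k+g_k')x+(g_k'+g_l')y+\alpha'x-\alpha y .$$

The first term on the right has mean zero, by exchanging the two copies. Also $y=-\sum_{i=k}^{l-1}u_i'$ and $\|\frac12(g_k'+g_l')-g_i'\|\le\delta j$. Half the mean of the second term is therefore within $5\delta j^2$ of $-\sum_i\mathbb E[g_iu_i]$. It follows that

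$$D\lesssim\delta\big(j^2+\|x\|^2\big)\lesssim\delta\big(j^2+\|x+y\|^2\big).$$

For both optimizers, the clock has $u_i\ge\frac12(1-\beta^{i+1})>0$, which is at least $1/4$ once $i\ge\tau-1$. If $l\ge k_0$, it travels at least $j/8$ between times $k$ and $l$. The right side of (10) is then at least $\frac1{12}(\|x+y\|^2+j^2/64)$.

For a small universal $\delta$, this proves (10) when $j>0$ and $l\ge k_0$. If $j>0$ and $l<k_0$, the left side vanishes and the clock makes the right side positive. If $j=0$, the same estimates give the weak inequality, and the fair signs make it strict because $t<k$.

The mixture is thus strictly admissible on every horizon. The limiting work of the clock is $\epsilon/2$, so $\phi_{k+1}-\phi_k\ge-a$ for all large $k$. The gradients are bounded, and $\liminf_k\mathbb E|g_k|\ge G/3$. Theorem 4.1 gives the claim. ∎

### C.2 Scenarios with Large Gradients

**Lemma C.2.** *Let $A\ge1$ for Adam, or $A\ge\tau$ for lifted RMSProp, and let $\epsilon\le1$. There is a regular scenario with $G\ge\Gamma(A)/2$, $W\lesssim A$ and $Z\lesssim1$.*

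*Proof.* Put $H=\Gamma(A)$ and $R=\max\{H,\sigma\}$. The definition of $\Gamma$ gives

$$\frac{H^2}R\min\Big\{1,\frac{H^2}{\tau^2}\Big\}=A,\qquad H\ge\tau^{2/3}.$$

We choose $\mathcal F_0$ measurable gradients with $|g_k|\le H$. If $H\le\sigma/2$, let $\hat g_k\in\{\pm\sigma/2\}$ have conditional mean $g_k$. Otherwise let $\hat g_k=g_k$. In both cases $r_k$ is $\mathcal F_0$ measurable.

If $H\ge\tau$, take $g_k=H$. Then $W\lesssim H^2/R=A$. This case covers lifted RMSProp.

If $H<\tau$, take $g_k=H\cos(2\pi(k+\omega)/P)$, where $P=\lceil H\rceil+2$ and $\omega$ is uniform modulo $P$. Then $G\ge H/2$ and $Z\lesssim1$. Since $P\lesssim\tau_2$, the limiting periodic regime has $r_k\asymp R$ and $|\rho_k|\lesssim1/\tau_2$. In this regime $\mu=\mathcal Mg$ satisfies

$$|\mu_k|\le\frac H{|1+(\tau-1)(1-\exp(-2\pi\mathrm i/P))|}\lesssim\frac{H^2}\tau,\qquad|\mu_k-\mu_{k-1}|\le\frac{2H}\tau.$$

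The work is the average of $g\mu/r$ over a period. Averaging (6) with $x=g/r$ gives

$$W\lesssim\frac{H^4}{\tau^2R}+\frac{H^2}{\tau R}\lesssim A,$$

because $H^2\ge\tau$. ∎

### C.3 Scenarios with Negative Work

**Lemma C.3.** *Let $\Lambda=\max\{\Pi,\ \sigma/\sqrt{\tau_2\log\tau_2}\}$ and $\epsilon\le c_0/\tau$, with $c_0$ small. If $\Lambda$ exceeds a universal constant $C_*$, there is a regular scenario with $Z\lesssim1$ and $W\le-c\Lambda$.*

*Proof.* There are three cases.

**The ratchet: Adam with $\Lambda=\Pi$.** Here $\min\{\sqrt\tau,\sigma/\tau\}\ge C_*-1$, so $\tau$ and $\sigma$ are large. We mix two scenarios with equal weights.

For the first, put

$$F_j=\frac{j^2\beta^j}{\tau^3},\qquad\kappa=c_1\min\{1,\tau^{3/2}/\sigma\},$$

where $c_1\le1/8$ is a small constant. Standard geometric sums give, for $\tau\ge2$,

$$\sum_jF_j\le2,\qquad\sum_jF_j^2\lesssim\frac1\tau,\qquad\sum_j\frac{F_j\beta^j}\tau\gtrsim\frac1\tau,\qquad\sum_j(F_{j+1}-F_j)^2\lesssim\frac1{\tau^3}.$$

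Let $\hat g_k\in\{\pm\sigma/2\}$ have conditional mean

$$g_k=-\kappa\sum_{j=1}^kF_je_{k-j}.$$

By induction, $|g_k|\le\sigma/4$ and $|e_k|\le\sigma$. The scenario is therefore well defined, and $\mathbb Ee_k^2\in[3\sigma^2/16,\sigma^2/4]$. The $e_k$ are orthogonal, so

$$Z\lesssim\frac{\kappa^2\sigma^2}{\tau^3}\le1,\qquad\limsup_k\mathbb E\big[g_k(\mathcal Me+\mathcal Mg)_k\big]\le\frac{\sigma^2}\tau\big(-c\kappa+C\kappa^2\big).$$

The denominator $r_k$ is deterministic and tends to $\sigma/2+\epsilon\asymp\sigma$. For small fixed $c_1$, we obtain $W\le-c\kappa\sigma/\tau\le-c'\Lambda$. Moreover,

$$\mathbb E\operatorname{Var}_tg_k\le\frac{c_1^2}{4\tau^3}\sum_{j=1}^{k-t}j^4\beta^{2j}.\tag{11}$$

The second scenario supplies the motion required by (9). Let $\hat g_k=\epsilon\chi_k$, where $\chi_k\in\{\pm1\}$, $\mathbb E_k\chi_k=\beta\chi_{k-1}$ and $\chi_{-1}=0$. The innovations $\zeta_k=\chi_k-\beta\chi_{k-1}$ are orthogonal, with $\mathbb E\zeta_k^2\ge1/\tau$.

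Again $r_k$ is deterministic, and now $r_k\le2\epsilon$. Hence $\theta_k$ is linear in the innovations. The coefficient of $\zeta_{k-j}$ in $-\theta_k$ is

$$\sum_{i=0}^{j-1}\frac\epsilon{r_{k-j+i}}\cdot\frac{(i+1)\beta^i}\tau\ge\frac{j^2\beta^j}{4\tau},$$

while its coefficient in $g_k$ is $\epsilon\beta^j$. Thus, in the second scenario,

$$\mathbb E\operatorname{Var}_t\theta_k\ge\frac1{16\tau^3}\sum_{j=1}^{k-t}j^4\beta^{2j},\qquad\mathbb E\operatorname{Var}_tg_k\le16c_0^2\,\mathbb E\operatorname{Var}_t\theta_k .$$

Together with (11), this proves (9) for the mixture once $4c_1^2+16c_0^2\le\delta^2$. The second scenario has work at most $\epsilon$ and variation at most $4\epsilon^2$. For large $C_*$, the mixture has the required properties.

**Two pulses: lifted RMSProp with $\Lambda=\tau$.** Use a noiseless periodic gradient with a uniformly random phase. Put $v=\sqrt{\tau_2/\tau}$ and $H=\tau v$, and let $\vartheta>0$ be a small constant. One period consists of:

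1. a triangular pulse of half width $\lceil\tau\rceil$ and height $\vartheta^2H$;
2. a triangular pulse of half width $\lceil\vartheta\tau\rceil$ and height $-H$;
3. $\lceil K\tau_2\rceil$ zeros, where $K\ge1$ depends only on $\vartheta$.

We may assume $\tau\ge\vartheta^{-2}$, and we work in the limiting periodic regime. Until $\vartheta$ is fixed, implied constants are independent of $\vartheta$ and $K$.

Each period adds $O(\tau^2)$ to $s$. For large $K$, we therefore have $s\le\vartheta^4\tau^2$ at the start of a period. During the first pulse $r\lesssim\vartheta^2\tau$, so $d\gtrsim v$ on its middle half.

At step $j$ of either pulse, $s\gtrsim jg^2/\tau_2$, so $|d|\lesssim\sqrt{\tau_2/j}$. Since $u=\mathcal Md$, all positive pulses together contribute at most $Cv$ to $u$. All negative pulses together contribute at most $C\sqrt\vartheta\,v$ in absolute value. Throughout the second pulse, the preceding positive pulse contributes at least $cv$.

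For small $\vartheta$, it follows that $u\gtrsim v$ during the second pulse. The work over one period is at most

$$(C\vartheta^2-c\vartheta)\,\tau Hv=(C\vartheta^2-c\vartheta)\,\tau\tau_2 .$$

Fix $\vartheta$ so that this is negative, and then fix $K$. The period has length of order $\tau_2$. Hence $W\le-c'\tau$ and $Z\lesssim H^2/(\tau\tau_2)=1$.

**Rare spikes: either optimizer with $\Lambda=\sigma/\sqrt{\tau_2\log\tau_2}$.** This case quantifies the mechanism of [10]. Put

$$p=\frac{c_2}{\tau_2\log\tau_2},\qquad\gamma=\frac{\sigma\sqrt p}4,\qquad M=\lceil\tau_2\log(8/p^2)\rceil .$$

Choosing $c_2$ small makes $pM$ as small as we wish, uniformly in $\tau_2$. Choosing $C_*$ large then gives $\gamma\ge\epsilon$.

Let the $\hat g_k$ be independent, equal to $(2-p)\gamma/p$ with probability $p$ and to $-\gamma$ otherwise. Then $g_k=\gamma$, the variance is at most $\sigma^2/4$, and $Z=0$.

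Suppose the last $2M$ steps contain no spike. Since $\beta^M\le\beta_2^M\le p^2/8$, we have $r\le3\gamma$ during the last $M$ steps. For Adam, $(\mathcal M\hat g)_k\le-\gamma/2$, so $u_k\le-1/6$. For lifted RMSProp, the last $M$ values of $d$ are at most $-1/3$ and earlier values are at most $\sqrt{\tau_2}\le1/p$, so again $u_k\le-1/6$.

The complementary event has probability at most $2pM$. By Cauchy–Schwarz,

$$\limsup_k\mathbb Eu_k\le-\tfrac16(1-2pM)+4\sqrt{2pM}\le-\tfrac1{12}$$

for small $c_2$. Thus $W\le-\gamma/12\le-c\Lambda$. ∎

### C.4 Completion of the Proof

Apply Lemma C.2 with $A=A^-\le a+2\Lambda$, and give that scenario weight $w_2$. If $\Lambda>C_*$, give weight $w_1$ to the scenario of Lemma C.3. Give the remaining weight to $\hat g\equiv0$.

Choose the universal constant $w_1$ so small that $Z\le\delta^2$ whenever $w_2\le w_1$. If $\Lambda>C_*$, then

$$W\le-cw_1\Lambda+Cw_2(a+2\Lambda).$$

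Otherwise $W\le Cw_2(a+2C_*)$. A sufficiently small universal $w_2$ gives $W\le a+\delta$ in both cases.

The mixture is regular and has $G\ge w_2\Gamma(A^-)/2$. Taking $c_0\le\delta$ and applying Lemma C.1 completes the proof of Theorem 4.2. ∎
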